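# Adaptive Crawling with Cautious Users Is Hard to Approximate Beyond the Adaptive Submodular Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract**—A socialbot collects private data in an Online Social Network (OSN) by sending friend requests, and a cautious user accepts only after sharing enough friends with the bot. Li, Pan, Tong and Pan formalized this attack and gave a greedy policy with approximation ratio $1-e^{-\lambda}$, where $\lambda$ is the adaptive submodular ratio. We show that this guarantee can be improved by a factor of at most $1+\lambda$, unless NP = RP. Under that assumption, for every fixed rational $\lambda\in(0,1)$ and every $\varepsilon>0$, no polynomial-time policy achieves $\lambda+\varepsilon$ on all instances whose adaptive submodular ratio is at least $\lambda$. The hard instances have a known network and an acceptance probability that is polynomially small in $\varepsilon$. The bound $\lambda$ is attained when all links join a reckless user to a cautious user and cautious users yield no friend-of-friend benefit. We also show that the worst-case ratio of the greedy policy is exactly $1-e^{-\lambda}$. Finally, beating $1-e^{-\lambda}$ is NP-hard for explicitly given monotone set functions with submodularity ratio at least $\lambda$ under a cardinality constraint.

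**Index Terms**—Adaptive Crawling, Online Social Network, Submodularity Ratio, Hardness of Approximation

## I. Introduction

Users of an OSN reveal much more to friends than to strangers, so an attacker can gather data just by making friends. A user can resist by accepting a request only when enough mutual friends exist. Li et al. [1] modeled attacks on such users as Adaptive Crawling with Cautious Users (ACCU). The objective is not submodular. They measured its distance from submodularity by the adaptive submodular ratio $\lambda$, and stated the guarantee $1-e^{-\lambda}$ for the pure greedy setting of their algorithm ABM.

This guarantee is weak when cautious users are valuable, because $\lambda$ is then small. A defender needs to know whether the weakness lies in the algorithm or in the problem. Oracle lower bounds do not answer this, since an ACCU objective is explicit and consists only of coverage and one layer of thresholds.

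In this paper, we show that the weakness lies in the problem. The difficulty is to make an instance hard while keeping $\lambda$ large. If a cautious user needs all of $\theta$ neighbors, any of them can be the last one missing. The definition of $\lambda$ then charges that user's benefit to all $\theta$ neighbors, although the attacker collects it only once.

We avoid this loss with *ladders* of cautious users, who watch the same reckless users and have thresholds $1,2,3,\dots$. A new friend opens at most one rung of each ladder, and an optimal attacker collects almost every rung charged. Each rung costs a request, which becomes negligible when reckless users rarely accept. Our contributions are as follows, for each fixed rational $\lambda\in(0,1)$.

- We prove that approximating the optimal value of ACCU within $\lambda+\varepsilon$ is NP-hard on instances with ratio at least $\lambda$ and acceptance probabilities polynomially small in $\varepsilon$ (Theorem 1). For example, at $\lambda=0.02$ the best polynomial-time guarantee lies between $0.0198$ and $0.02$, unless NP = RP.
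- We show that $\lambda$ is the exact threshold, unless NP = RP, when all links join reckless to cautious users and cautious users yield no friend-of-friend benefit (Corollary 2).
- We close a gap in the proof of the $1-e^{-\lambda}$ guarantee. We also show that ABM has no better guarantee for any weights that give the direct gain positive weight (Theorems 2 and 3).
- We prove that $1-e^{-\lambda}$ is the NP-hardness threshold for explicit monotone set functions under a cardinality constraint (Theorem 4).

**Related Works.** Das and Kempe [2] introduced the submodularity ratio and proved the non-adaptive $1-e^{-\lambda}$ guarantee. Bian et al. [3] gave tight examples for the greedy algorithm on abstract set functions. Adaptive submodularity is due to Golovin and Krause [4]. Fujii and Sakaue [5] defined a different adaptive ratio and bounded it by the realization-wise ratio when items have independent states.

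The closest lower bound is that of Harshaw et al. [6], who showed that beating $1-e^{-\lambda}$ takes superpolynomially many value queries. Sakaue [7] proved a related oracle bound. To our knowledge, the corresponding NP-hardness was known only for $\lambda=1$, by Feige [8], and no lower bound in terms of $\lambda<1$ has been published for ACCU. Two-prover games were used against threshold models by Chen [9], without a constraint on the submodularity ratio.

**Organization.** Section II defines the problem. Section III gives the hard instances and their analysis. Section IV treats the greedy algorithm and general set functions, and Section V concludes.

## II. Problem Formulation

### A. Models

We follow [1].

**Network Model.** The network is an undirected graph $G=(V,E,p)$. Each edge $uv$ exists independently with probability $p_{uv}$. The attacker starts without friends and learns the edges of each user it befriends.

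**Friend Request Acceptance Models.** The users are split into reckless users $V_R$ and cautious users $V_C$, with no edges inside $V_C$. A reckless user $u$ accepts if $X_u=1$, where the $X_u$ are independent bits with $\Pr[X_u=1]=q_u\in[0,1]$. A cautious user $v$ accepts if at least $\theta_v\ge1$ of its neighbors are already friends of the attacker. A *realization* $\phi$ fixes all edges and bits. It is *possible* if it has positive probability.

**Benefit Model.** Each user has benefits $B_f(u)>B_{fof}(u)\ge0$. A set $F$ of friends is worth

$$\psi(F)=\sum_{u\in F}B_f(u)+\sum_{u\in N(F)\setminus F}B_{fof}(u),$$

where $N(F)$ is the neighborhood of $F$ in $\phi$. The function $\psi$ is a nonnegative modular function plus a weighted coverage function, so it is monotone and submodular.

The *standard benefits* are those of the main experiment in [1]: $B_f=2$ on $V_R$, $B_f=50$ on $V_C$, and $B_{fof}=1$ everywhere. They satisfy the modeling assumption of [1] that cautious users have much larger $B_f$. We impose that assumption only where we specify standard benefits.

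### B. Problem Definition

**Definition 1 (ACCU).** Given the above data and a budget $k$, find an adaptive policy that sends at most $k$ requests and maximizes the expected benefit. Its value is denoted by OPT.

Fix $\phi$ and a set $S$ of requested users. A cautious user $v$ is *open* at $S$ if at least $\theta_v$ of its neighbors are accepting reckless users in $S$. Otherwise it is *locked*. Let $F(S)$ consist of the accepting reckless users and the open cautious users in $S$. Put $f(S)=\psi(F(S))$ and $\rho_T(S)=f(S\cup T)-f(S)$.

**Definition 2 (Adaptive Submodular Ratio [1]).** The ratio $\lambda(I)$ of an instance $I$ is the largest $\lambda\le1$ such that, in every possible realization,

$$\sum_{u\in T\setminus S}\rho_{\{u\}}(S)\ge\lambda\,\rho_T(S)\qquad\text{for all }S,T\subseteq V. \tag{1}$$

For $u\notin S$, define the *direct gain* $d_u(S)=\psi(F(S)\cup\{u\})-\psi(F(S))$ if $u$ is an accepting reckless user or is open at $S$. Otherwise let $d_u(S)=0$. Then $\rho_{\{u\}}(S)\ge d_u(S)$, with equality if $S$ contains no locked user.

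We always verify (1) with $d_u(S)$ on the left, and we apply (1) only to sets $S$ without locked users. Our results therefore also hold if one reads [1] as saying that a refused request in $S$ stays refused.

To verify (1), we use the decomposition

$$F(S\cup T)=F(S)\cup A\cup C_{\rm old}\cup C_{\rm new}. \tag{2}$$

Here $A$ is the set of accepting reckless users in $T\setminus S$, and $C_{\rm old}$ is the set of cautious users in $T\setminus S$ that are open at $S$. The set $C_{\rm new}$ consists of the cautious users in $S\cup T$ that are locked at $S$ and open at $S\cup T$.

## III. The Hard Instances and Their Theoretical Guarantees

We first derive a hard selection problem from the clause–variable game, and then turn it into a network.

### A. The Selection Problem

In a 3CNF-5 formula, each clause has three distinct variables and each variable occurs in five clauses. For some constant $\eta>0$, it is NP-hard to distinguish satisfiable 3CNF-5 formulas from *far* ones, in which every assignment violates at least an $\eta$ fraction of the clauses [8].

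Fix $\ell\ge1$. Let $\mathcal X$ and $\mathcal Y$ be the sets of $\ell$-tuples of clauses and of variables, and let $n=|\mathcal X|$. Write $x\sim y$ if $y_i$ occurs in $x_i$ for every $i$. Each $x$ has $D=3^\ell$ neighbors and each $y$ has $R=5^\ell$ neighbors, so $nD=|\mathcal Y|R$.

A label $\alpha$ of $x$ chooses one of the seven satisfying assignments of each clause $x_i$. A label of $y$ is a vector $\beta\in\{0,1\}^\ell$. For $x\sim y$, let $\alpha|_y$ be the label that $\alpha$ induces on $y$. The parallel repetition theorem [10], as applied in [8, Section 2], gives the following.

**Fact.** There is an absolute constant $c_0\in(0,1]$ such that, for a far formula and any labels $(\alpha_x)$ and $(\beta_y)$, at most a $2^{-c_0\ell}$ fraction of the pairs $x\sim y$ satisfy $\alpha_x|_y=\beta_y$.

Let $\mathcal P$ be the set of all $7^\ell n$ pairs $(x,\alpha)$. Define the *classes*

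$$\mathcal C(y,\beta)=\{(x,\alpha):x\sim y,\ \alpha|_y=\beta\}.$$

Each pair lies in exactly $D$ classes, one for each $y\sim x$. Each class has at least $R$ members. For $z\in\mathbb R_{\ge0}^{\mathcal P}$, put $|z|=\sum_Pz_P$ and

$$H(z)=\sum_{y\in\mathcal Y}\max_\beta\sum_{P\in\mathcal C(y,\beta)}z_P.$$

A satisfying assignment gives one pair for each $x$, and we call these $n$ pairs *planted*. It also gives each $y$ a *planted class*, which contains exactly $R$ planted pairs. The indicator vector of the planted pairs thus has $H=nD$. For far formulas, $H$ is much smaller.

**Lemma 1.** There is an absolute constant $c\in(0,1]$ such that, for a far formula and every $z\in[0,1]^{\mathcal P}$,

$$H(z)\le2^{-c\ell}D\,(n+|z|).$$

*Proof.* Let $\beta_y$ attain the maximum for $y$. Let $s(x,\alpha)$ be the fraction of the $y\sim x$ with $\alpha|_y=\beta_y$. Then $H(z)=D\sum_Pz_Ps(P)$, and the Fact gives

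$$\sum_x\max_\alpha s(x,\alpha)\le2^{-c_0\ell}n. \tag{3}$$

Fix an integer $m$ with $1+18(2/3)^m\le2^{c_0/2}$. For a given $x$, draw $m$ independent uniform neighbors $y^1,\dots,y^m$. Then $\sum_\alpha s(x,\alpha)^m$ is the expected number of labels $\alpha$ with $\alpha|_{y^j}=\beta_{y^j}$ for all $j$.

If all three variables of $x_i$ occur among $y^1_i,\dots,y^m_i$, these equations leave at most one choice for $\alpha_i$. Otherwise they leave at most seven. The second case has probability at most $3(2/3)^m$, independently for different $i$. Hence

$$\sum_\alpha s(x,\alpha)^m\le\big(1+18(2/3)^m\big)^\ell\le2^{c_0\ell/2}.$$

Together with (3), this gives $\sum_Ps(P)^{m+1}\le2^{-c_0\ell/2}n$. By Hölder's inequality and $z_P\le1$,

$$\sum_Pz_Ps(P)\le|z|^{\frac m{m+1}}\big(2^{-c_0\ell/2}n\big)^{\frac1{m+1}}\le2^{-c\ell}(n+|z|),$$

where $c=c_0/(2m+2)$. □

### B. The Network

Fix rationals $\lambda\in(0,1)$ and $\gamma\in(0,1/2]$. Let $\ell=\lceil c^{-1}\log_2(1/\gamma)\rceil$, so that $1/D\le2^{-c\ell}\le\gamma$. Fix a rational $q\in(0,\gamma/D]$ and an integer $M\ge49^\ell/\gamma^2$ such that $M/q$ is an integer. Put

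$$b=\frac{\lambda(D+1)}{1-\lambda},\qquad k=\frac{nM}q+nDM,\qquad W=nM(b+D).$$

The budget is $k$, and all edges have probability one. There are three kinds of users.

- **Keys.** Each $P\in\mathcal P$ has a pool of $M/q$ reckless users, with acceptance probability $q$, $B_f=b$ and $B_{fof}=0$.
- **Cells.** For each $y\in\mathcal Y$ and $1\le t\le RM$ there is a reckless user $(y,t)$, with acceptance probability $q$, $B_f=2$ and $B_{fof}=1$.
- **Rungs.** For each class $\mathcal C(y,\beta)$ and $1\le t\le RM$ there is a cautious user $(y,\beta,t)$, with threshold $t$, $B_f=(1-\lambda)/|V_C|$ and $B_{fof}=0$. It is adjacent to the cell $(y,t)$ and to all keys in the pools of $\mathcal C(y,\beta)$.

Each rung has at least $RM/q$ neighbors, so its threshold can be reached. The rungs of one class form a ladder. All ladders with the same $y$ lead to the same cells, so only the one climbed highest matters. This is how the maximum in $H$ enters. The construction takes polynomial time, since $\ell$, $q$ and $M$ are constants.

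### C. Theoretical Guarantee

We first bound the ratio of the instance, and then its value in the two cases.

**Lemma 2.** For every formula, the instance $I$ satisfies $\lambda(I)\ge\lambda$.

*Proof.* Fix a possible realization and sets $S,T$, and use (2). By submodularity of $\psi$, adding $A\cup C_{\rm old}$ to $F(S)$ gains at most $\sum_{u\in A\cup C_{\rm old}}d_u(S)$. If $A=\emptyset$, then $C_{\rm new}=\emptyset$ and we are done.

Otherwise, add $C_{\rm new}$ next. The rungs themselves contribute at most $1-\lambda$. All further gain comes from cells outside $F(S\cup T)$ that are adjacent to $C_{\rm new}$, and each contributes at most one.

Let $(y,t)$ be such a cell, adjacent to $(y,\beta,t)\in C_{\rm new}$. The cell is not a friend, so the number of accepting keys of $\mathcal C(y,\beta)$ is below $t$ in $S$ and at least $t$ in $S\cup T$. For a fixed class, the number of such $t$ is at most the number of its keys in $A$. Every key belongs to $D$ classes. Hence the number of such cells is at most $D$ times the number of keys in $A$.

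We can therefore pay for $C_{\rm new}$ by charging $D$ to each key in $A$, and a further $1-\lambda$ to one member of $A$. A key $u$ has $d_u(S)\ge b$ and is charged at most $D+1=(1/\lambda-1)b$. A cell $u$ has $d_u(S)\ge1$ and is charged at most $1-\lambda\le1/\lambda-1$. So each $u\in A$ is charged at most $(1/\lambda-1)d_u(S)$, which gives

$$\rho_T(S)\le\frac1\lambda\sum_{u\in T\setminus S}d_u(S).\qquad\square$$

**Lemma 3.** If the formula is satisfiable, then $\mathrm{OPT}\ge(1-\gamma)W$.

*Proof.* Request all keys in the $n$ planted pools. This takes $nM/q$ requests and yields $nMb$ in expectation.

Let $Z_y$ be the number of befriended keys in the planted class of $y$. It is binomial, with mean $RM$ and variance at most $RM$. Request the rungs of that class with $t\le\min\{Z_y,RM\}$. They all accept, and they take at most $|\mathcal Y|RM=nDM$ requests in total. The expected number of cells reached is

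$$\sum_y\mathbb E\min\{Z_y,RM\}\ge|\mathcal Y|\big(RM-\sqrt{RM}\big)\ge(1-\gamma)nDM.\qquad\square$$

**Lemma 4.** If the formula is far and $L\ge1$, then every policy that sends at most $Lk$ requests in expectation has expected benefit at most $L(\lambda+9\gamma)W$.

*Proof.* Let $K$ be the number of reckless friends at the end, and let $a_P$ be the number of befriended keys in pool $P$. If a cell $(y,t)$ is not a friend but is adjacent to a befriended rung, then $t\le\max_\beta\sum_{P\in\mathcal C(y,\beta)}a_P$. The benefit is therefore at most

$$(b+2)K+H(a)+1. \tag{4}$$

A first request to a reckless user succeeds with probability $q$, whatever the history. Thus

$$\mathbb E|a|\le\mathbb EK\le qLk=LnM(1+qD)\le LnM(1+\gamma). \tag{5}$$

Let $\hat a_P\ge a_P$ count all keys $u$ in pool $P$ with $X_u=1$, requested or not. It is binomial with mean $M$, so $e_P=\max\{\hat a_P-M,0\}$ has expectation at most $\sqrt M$. Put $z_P=\min\{1,a_P/M\}$. Then $a\le Mz+e$ coordinatewise, so $H(a)\le MH(z)+D|e|$. By (5), $\mathbb E|z|\le2Ln$. Lemma 1 and the choice of $M$ now give

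$$\mathbb EH(a)\le\gamma DM(n+2Ln)+7^\ell nD\sqrt M\le4L\gamma\,nDM\le4L\gamma W.$$

Since $b/(b+D+1)=\lambda$ and $D\ge3$,

$$\frac{b+2}{b+D}\le\frac{b+3}{b+D+1}\le\min\{1,\lambda+3\gamma\}.$$

By (5), the first term of (4) has expectation at most $L(\lambda+4\gamma)W$. Finally, $1\le\gamma D\le\gamma W$. Adding the three bounds proves the lemma. □

Call an instance *two-sided* if every edge joins $V_R$ to $V_C$ and $B_{fof}=0$ on $V_C$.

**Theorem 1.** There is an absolute constant $c_1$ with the following property. Fix rationals $\lambda\in(0,1)$, $\varepsilon\in(0,1/2]$ and $q\in(0,\varepsilon^{c_1}]$. Given a number $U>0$ and an ACCU instance $I$ with $\lambda(I)\ge\lambda$ and all edge probabilities equal to one, it is NP-hard to distinguish the following cases.

- **Yes:** $\mathrm{OPT}\ge U$.
- **No:** for every $L\ge1$, every policy that sends at most $Lk$ requests in expectation has expected benefit at most $L(\lambda+\varepsilon)U$.

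This holds under either one of the following restrictions.

**(a)** The instance is two-sided, and $q_u=q$ for all reckless users.

**(b)** The instance has standard benefits, and $q_u\in\{0,q\}$ for all reckless users.

*Proof.* Take $\gamma=\varepsilon/20$ and $U=(1-\gamma)W$. Since $D$ is bounded by a fixed power of $1/\gamma$, we have $\varepsilon^{c_1}\le\gamma/D$ for an absolute constant $c_1$. Also $(\lambda+9\gamma)/(1-\gamma)\le\lambda+\varepsilon$. Lemmas 2–4 prove (a).

For (b), choose a polynomially bounded integer $J$ such that $bJ$ is an integer and $J$ is at least $50$ times the total number of keys and rungs. Replace each cell by $J$ copies, and attach $bJ$ new pendant users to each key. All copies and pendant users are reckless with acceptance probability zero. Assign standard benefits, and measure benefit in units of $J$.

In a possible realization, every friend is a key or a rung. A friend set is worth $b$ for each key in it, plus one for each original cell adjacent to it, plus the benefit of the keys and rungs themselves. This last term lies in $[0,1]$. Hence the proof of Lemma 3 is unchanged. Inequalities (4) and (5) still hold, and so does Lemma 4.

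In Lemma 2, the set $A$ now contains only keys, each with $d_u(S)\ge b$. Adding $C_{\rm new}$ gains at most $D|A|+1$, and gains nothing if $A=\emptyset$. Each key is again charged at most $D+1$, so $\lambda(I)\ge\lambda$. □

The upper bound on $\lambda$ in [1, Lemma 5] does not hold for the instances in (b). Its proof needs a set $S$ that leaves all cautious neighbors of a user one friend short at the same time, which a ladder rules out. It also omits the friend-of-friend gain from befriending that user.

**Corollary 1.** Fix a rational $\lambda\in(0,1)$ and $\varepsilon>0$. Unless NP = RP, no randomized polynomial-time policy has approximation ratio $\lambda+\varepsilon$ on all instances with $\lambda(I)\ge\lambda$. This remains true for two-sided instances, and for instances with standard benefits.

*Proof.* Apply Theorem 1 with an error of at most $\varepsilon/2$. Such a policy has expected benefit at least $(\lambda+\varepsilon)U$ in the Yes case, and at most $(\lambda+\varepsilon/2)U$ in the No case. The total benefit in the network is $O(U)$, because all parameters are fixed. Simulating the policy a constant number of times thus separates the cases with bounded error. This gives NP ⊆ BPP, which implies NP = RP. □

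Since $1-e^{-\lambda}\ge\lambda/(1+\lambda)$, the greedy guarantee is within a factor $1+\lambda$ of this limit. On two-sided instances the limit is attained without contacting any cautious user.

**Corollary 2.** On a two-sided instance $I$, requesting the $k$ reckless users with the largest $q_uB_f(u)$ (all of them, if there are fewer) achieves ratio $\lambda(I)$. Unless NP = RP, the best polynomial-time ratio on two-sided instances with $\lambda(I)\ge\lambda$ is therefore exactly $\lambda$, for every rational $\lambda\in(0,1)$.

*Proof.* Here $\rho_{\{u\}}(\emptyset)$ equals $X_uB_f(u)$ for reckless $u$ and zero for cautious $u$. Let $O$ be the request set of an optimal policy. The event $u\in O$ is independent of $X_u$, so (1) with $S=\emptyset$ gives

$$\lambda(I)\,\mathrm{OPT}\le\sum_{u\in V_R}\Pr[u\in O]\,q_uB_f(u).$$

The probabilities sum to at most $k$, so the right side is at most the value of the stated policy. Corollary 1 gives the matching limit. □

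## IV. Tightness of the Greedy Guarantee

ABM repeatedly requests the user with the largest potential $q(u)(w_DP_D+w_IP_I)$ [1]. Here $q(u)$ is the current acceptance probability, which is zero for a locked user. After requests $S$ and observations $\omega$, the product $q(u)P_D$ equals $\Delta(u\mid\omega)=\mathbb E[d_u(S)\mid\omega]$. The indirect gain $P_I$ lies between zero and the sum of $B_f$ over the cautious neighbors of $u$.

### A. The Guarantee of ABM

Inequality (10) of [1] assumes that the greedy choice has the largest gain in each realization, but it only has the largest expected gain. The independence argument of [5, Theorem 4] handles known networks. For uncertain networks one more step is needed, because an edge can be revealed from either end. We supply it here.

**Theorem 2** (stated in [1])**.** If $\lambda(I)\ge\lambda>0$, $w_D>0$ and $w_I=0$, then ABM with $l$ requests has expected benefit at least $(1-e^{-l\lambda/k})\,\mathrm{OPT}$.

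*Proof.* We may stop ABM once no request has positive expected gain, so it never requests a locked user. Let $S$ and $\omega$ be its requests and observations after $i$ steps. Let $\Delta^*$ be the expected gain of its next step.

Run an optimal deterministic policy $\pi^*$ from the start on the same realization $\phi$, and let $O$ be its request set. We may assume that $\pi^*$ repeats no request and that all its cautious requests succeed.

Form $\phi'$ from $\phi$ by deleting each edge $uw$ that meets all of these conditions:

- $p_{uw}<1$;
- $u,w\in F(O)\setminus F(S)$, and $\pi^*$ befriends $w$ before $u$;
- $u$ is reckless or is open at $S$.

The realization $\phi'$ is possible. No edge at $F(S)$ is deleted, so $f(S)$ and the users open at $S$ are unchanged. A cautious user of $O$ that is locked at $S$ keeps the edges that opened it during $\pi^*$. Thus $F(S\cup O)$ is unchanged. So is $f(S\cup O)$, because every deleted edge joins two members of $F(S\cup O)$. Applying (1) in $\phi'$ gives

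$$\lambda\big(f(S\cup O)-f(S)\big)\le\sum_{u\in O\setminus S}d'_u(S), \tag{6}$$

where $d'$ is the direct gain in $\phi'$.

Condition on $\omega$ and on the history of $\pi^*$ just before it requests some $u\notin S$. If $u$ is locked at $S$, then $d'_u(S)=0$. Otherwise $u$ accepts with the probability used in $\Delta(u\mid\omega)$. If it accepts, $d'_u(S)$ consists of a term for $u$ itself, which $\omega$ determines, and a term $B_{fof}(w)$ for each edge $uw$ of $\phi'$ with $w\notin F(S)\cup N(F(S))$.

Such an edge is not revealed by $\omega$. If $\pi^*$ has revealed it, then $w$ is an earlier friend of $\pi^*$, and the edge lies in $\phi'$ only if $p_{uw}=1$. If not, it lies in $\phi$ with probability $p_{uw}$, independently of whether $u$ accepts. Hence the conditional expectation of $d'_u(S)$ is at most $\Delta(u\mid\omega)\le\Delta^*$.

Let $g_i$ be the expected benefit of ABM after $i$ steps. Summing over the at most $k$ requests of $\pi^*$ and taking expectations in (6) gives $\lambda(\mathrm{OPT}-g_i)\le k(g_{i+1}-g_i)$. By induction, $\mathrm{OPT}-g_l\le(1-\lambda/k)^l\,\mathrm{OPT}$. □

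### B. Impact of the Weights in ABM

The experiments in [1] show that a positive $w_I$ can help. It does not help in the worst case. Our example uses decoys, as do the classical tight examples for greedy coverage [11].

**Theorem 3.** For every rational $\lambda\in(0,1)$, every $\varepsilon>0$, and all weights $w_D>0$ and $w_I\ge0$, there is an instance with standard benefits and $\lambda(I)\ge\lambda$ on which ABM obtains at most $(1-e^{-\lambda}+\varepsilon)\,\mathrm{OPT}$. Some of its reckless users have acceptance probability zero.

*Proof.* Take a small rational $q>0$ and a large integer $r$. Put $k=r+\lceil(1+q)r/q\rceil$ and $\delta=(1+q)q\lambda/r$. All edges are certain.

For each *row* $i\le r$, create a cautious user $v_i$ with threshold one, adjacent to $k$ keys that accept with probability $q$. Each key has $\lceil(k+50)/(1-\lambda)\rceil$ pendant users who never accept. Create also $k$ reckless *decoys* who always accept.

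Consider a random point $\xi$ made of a uniform row and independent bits, one for each key and each decoy. Key bits equal one with probability $\lambda$, and decoy bits with probability $\delta$. For a large common denominator $J$, represent each point by $J\Pr[\xi]$ users who never accept. Join them to the cautious user of their row, to the keys of that row whose bit is one, and to the decoys whose bit is one.

*The ratio.* In (2), match each $v_i\in C_{\rm new}$ with a key $u\in A$ of row $i$. Neither $v_i$ nor any key of row $i$ lies in $F(S)$. Let $\mu_i$ be the probability that $\xi$ is in row $i$ and is not adjacent to $F(S)$. This event is independent of the bit of $u$, so

$$d_u(S)\ge\lambda J\mu_i+\frac{k+50}{1-\lambda}.$$

Adding $v_i$ after $u$ gains at most $(1-\lambda)J\mu_i+k+50\le(1/\lambda-1)d_u(S)$. The matched keys are distinct, so submodularity of $\psi$ gives (1).

*The algorithm.* Suppose ABM has requested $j<k$ decoys and nobody else, and put $\mu=(1-\delta)^j$. As $J\to\infty$, a new decoy has potential $w_D\delta\mu J+O(1)$, and a key has potential $w_D(q\lambda/r)\mu J+O(1)$. All other users have potential zero. For large $J$, ABM therefore requests only decoys and obtains $(1-(1-\delta)^k)J+O(1)$.

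*The optimum.* In each row, request keys until one accepts, and then request $v_i$. By the law of large numbers, this finishes within $k$ requests with probability tending to one as $r\to\infty$. It then collects at least $J$.

As $r\to\infty$, we have $k\delta\to\lambda(1+q)(1+2q)$. Choosing $q$ small, then $r$ large, and then $J$ large proves the theorem. □

### C. Explicit Set Functions

For general set functions, Lemma 1 gives an exact threshold. The idea of letting marginal gains grow by a factor $1/\lambda$ once part of a hidden solution is found comes from the oracle construction in [6]. The product over labels imitates the partition systems of [8].

**Theorem 4.** Fix a rational $\lambda\in(0,1)$ and $\varepsilon>0$. It is NP-hard to approximate $\max_{|Z|\le n}g(Z)$ within $1-e^{-\lambda}+\varepsilon$ for monotone functions $g$ with $g(\emptyset)=0$ and submodularity ratio at least $\lambda$. This holds when $g$ is an average of explicitly tabulated functions, each depending on a constant number of elements.

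*Proof.* Fix a small rational $\tau>0$, and choose $\ell$ with $2^{-c\ell}\le\tau^2$. For $Z\subseteq\mathcal P$, put $s_{y\beta}=|Z\cap\mathcal C(y,\beta)|/R$ and

$$\chi(s)=\min\big\{1,\ \lambda s+(1-\lambda)\max\{s-\tau,0\}\big\},$$

$$g(Z)=\frac1{|\mathcal Y|}\sum_y\Big(1-\prod_\beta\big(1-\chi(s_{y\beta})\big)\Big).$$

Each term depends on $7^\ell R$ elements. Adding an element of $\mathcal C(y,\beta)$ raises the term of $y$ by

$$\big(\chi(s_{y\beta}+1/R)-\chi(s_{y\beta})\big)\prod_{\beta'\ne\beta}\big(1-\chi(s_{y\beta'})\big).$$

The product does not increase as $Z$ grows. The slope of $\chi$ lies in $[\lambda,1]$ until $\chi$ reaches one, and is zero afterwards. So an element's marginal gain at $Z$ is at least $\lambda$ times its marginal gain at any superset of $Z$. Telescoping shows that $g$ satisfies (1).

If the formula is satisfiable, the planted pairs give $g\ge\chi(1)\ge1-\tau$.

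Now let the formula be far and $|Z|\le n$. Lemma 1 gives $\sum_y\max_\beta s_{y\beta}\le2\tau^2|\mathcal Y|$. Thus all but a $2\tau$ fraction of the $y$ have $s_{y\beta}\le\tau$ for every $\beta$. For these $y$,

$$\prod_\beta\big(1-\chi(s_{y\beta})\big)=\prod_\beta(1-\lambda s_{y\beta})\ge\exp\Big(-\frac\lambda{1-\tau}\sum_\beta s_{y\beta}\Big).$$

The average of $\sum_\beta s_{y\beta}$ over all $y$ is $|Z|D/(R|\mathcal Y|)\le1$. Jensen's inequality gives $g(Z)\le2\tau+1-e^{-\lambda/(1-\tau)}$. Taking $\tau$ small completes the proof. □

## V. Conclusion

Unless NP = RP, the best polynomial-time guarantee for ACCU with adaptive submodular ratio at least $\lambda$ lies between $1-e^{-\lambda}$ and $\lambda$. It is therefore $(1-O(\lambda))\lambda$ as $\lambda\to0$. The lower end is exact for pure greedy, and the upper end is exact for two-sided instances. We have not determined the exact threshold for unrestricted networks. Theorem 1 also needs small acceptance probabilities, so it does not limit what is possible when all reckless users accept with probability close to one.
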